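# Gradient Ascent with Random Metrics and Variable Learning Rates Learns Exactly the Index +1 Equilibria of Almost Every Two-Player Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The "win or learn fast" (WoLF) principle varies a learner's step size so that gradient ascent settles at mixed equilibria. GIGA-WoLF combines it with no-regret, but its original convergence proof covers only two-action games, and it cycles in Shapley's game. We study two-player general-sum games of any size, with observed reward vectors, and let each learner choose the Euclidean metric in which it ascends. We introduce a no-regret algorithm, Metric-WoLF, and prove that in almost every game three properties of an equilibrium coincide: it has index +1, it is asymptotically stable under some myopic adjustment dynamic, and Metric-WoLF converges to it locally for suitable metrics. We also determine, in almost every game, when one such learner can stabilize an equilibrium against plain gradient ascent. Finally, we remove the need to know the metrics by drawing them at random, with occasional restarts and small perturbations. The resulting uncoupled algorithm has regret $O(\sqrt T\log T)$ against any opponent. In self-play in almost every game it converges with probability one, and its possible limits are exactly the equilibria of index +1.

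## 1 Introduction

An agent learning among other learners should be safe against exploitation, and its play should settle down. Bowling (2005) pursued both goals with GIGA-WoLF, a gradient learner that speeds up when it is losing. He proved that it has no-regret and that it converges against gradient ascent in two-player, two-action games. His experiments showed convergence in larger zero-sum games and cycling in Shapley's game. This leaves a basic question. Which equilibria of a general-sum game can be learned by players who simply move toward better replies?

Two obstacles are known. The first is topological. Every regular equilibrium has an index, $+1$ or $-1$, and better-reply dynamics can only be stable at index $+1$ (Demichelis & Ritzberger, 2003). Whether the converse holds is a question going back to Hofbauer (2000). Du (2026) recently proved it for generic symmetric games played by a single population, by constructing linearly stable dynamics.

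The second obstacle appears with two distinct players. A player's gradient does not depend on its own strategy. As a result, smooth better-reply dynamics have a traceless Jacobian at a regular completely mixed equilibrium and are never linearly stable there. In the same spirit, continuous-time regularized learning is asymptotically stable only at strict equilibria (Vlatakis-Gkaragkounis et al., 2020).

We show that in almost every two-player game the second obstacle can be removed entirely. Near an equilibrium of index $+1$, a suitable pair of metrics turns gradient ascent into a collection of independent oscillators, each a copy of matching pennies. One scalar WoLF learning rate then damps all of them at once, without knowledge of the oscillators or the equilibrium. Suitable metrics form an open set, so they can be found by chance.

Section 2 gives definitions and related work, and Section 3 presents the algorithm. Section 4 proves the regret bound, the characterization of learnable equilibria (Theorem 3), its one-sided version (Theorem 4), and global convergence (Theorem 5). Section 5 works through examples.

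## 2 Learning in Two-Player Games

A game is a pair of $m\times n$ reward matrices $(R_1,R_2)$, with $m,n\ge2$ and entries bounded in absolute value by $r_{\max}$. "Almost every game" refers to Lebesgue measure. In round $t$ the players choose mixed strategies $x_t$ and $y_t$. Player one observes $r_t=R_1y_t$, and player two observes $r'_t=R_2^\top x_t$. We state definitions for player one and use primes for player two.

### 2.1 Evaluation Criteria

The first criterion is regret,
$$\mathcal R_T=\max_a\sum_{t\le T}r_t\cdot(1_a-x_t).$$
An algorithm has no-regret if $\mathcal R_T\le o(T)$ against every opponent. The *gap* in round $t$ is $\max_a r_t\cdot(1_a-x_t)$.

The second criterion is convergence of strategies. Fix a Nash equilibrium $(x_*,y_*)$ with supports $I$ and $J$. Let $V_1$ be the space of vectors that are supported on $I$ and sum to zero, and define $V_2$ likewise. Define $A:V_2\to V_1$ and $B:V_1\to V_2$ by
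$$\xi\cdot A\upsilon=\xi^\top R_1\upsilon,\qquad \upsilon\cdot B\xi=\xi^\top R_2\upsilon .$$

The equilibrium is *regular* if all unused actions are strictly worse and $A$ and $B$ are invertible. Then $V_1$ and $V_2$ have a common dimension $d$. The *index* is the sign of $\det(-AB)$, taken to be $+1$ when $d=0$. We call the equilibrium a *partnership* if $d\ge2$ and $B$ is a positive multiple of $A^\top$.

Almost every game has finitely many equilibria, all regular, and their indices sum to $+1$ (Harsanyi, 1973; Shapley, 1974). Almost every game also has no partnership equilibrium, since for each pair of supports this requires a nontrivial polynomial identity.

Following Swinkels (1993), a *myopic adjustment dynamic* is a Lipschitz vector field $(f,f')$ whose flow preserves the product of the simplices and which satisfies $f\cdot R_1y\ge0$ and $f'\cdot R_2^\top x\ge0$. An equilibrium is *learnable* if it is asymptotically stable for some such dynamic.

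### 2.2 Gradient Ascent and Its Relatives

Singh, Kearns, and Mansour (2000) showed that gradient ascent can orbit a mixed equilibrium. Bowling and Veloso (2002) removed these orbits in two-action games with the WoLF principle. Zinkevich (2003) proved that projected gradient ascent, GIGA, has no-regret.

Later work obtained convergence by other means. Optimistic updates converge in zero-sum games (Daskalakis & Panageas, 2019), and schedules with negative steps converge on unconstrained bilinear problems (Shugart & Altschuler, 2025). In general bimatrix games, optimistic learners either approach an approximate equilibrium or earn negative regret (Anagnostides et al., 2022). Toonsi and Shamma (2023) locally stabilize any isolated completely mixed equilibrium by passing gradients through a filter designed for the game. Such filtered updates need not be better replies.

Foster and Young (2006) and Germano and Lugosi (2007) reach equilibria by uncoupled random search, the latter almost surely in generic games. We borrow their idea of restarting when dissatisfied. Theorem 5 adds a regret bound against arbitrary opponents, a fast final approach, and an exact description of the possible limits.

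Three other earlier ideas enter our proofs. Ellison and Fudenberg (2000) and Hofbauer and Hopkins (2005) studied how the stability of smoothed best responses depends on two positive definite matrices, which play the role of our metrics. Our choice of metrics rests on factorization theorems of Ballantine (1968) and Sourour (1986). Damping a conserved energy by feedback is a control technique due to Jurdjevic and Quinn (1978).

## 3 Metric-WoLF

A *metric* is a symmetric positive definite matrix $H$. Write $\langle u,v\rangle_H=u^\top Hv$, and let $P_H$ be projection onto the simplex in the corresponding norm. A *schedule* consists of positive nonincreasing sequences $\eta_t\le1$ and $\kappa_t\le1/2$. We put $\gamma_t=\eta_t\kappa_t$.

Metric-WoLF keeps a strategy $x_t$, a slow average $z_t$, and a scale $\rho_t\ge0$. By default $z_1=x_1$ and $\rho_1=0$. After playing $x_t$ it performs three steps.

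$$
\begin{array}{ll}
(1)& g_t=r_t\cdot(x_t-z_t),\qquad \rho_{t+1}=\max\{|g_t|,(1-\gamma_t)\rho_t\},\qquad \sigma_t=g_t/\rho_{t+1},\\[3pt]
(2)& x_{t+1}=P_H(x_t+\theta_tH^{-1}r_t),\qquad \theta_t=\eta_t(1-\kappa_t\sigma_t),\\[3pt]
(3)& z_{t+1}=z_t+\gamma_t(x_t-z_t).
\end{array}
$$

Here $0/0=0$. Step (1) measures, on a scale from $-1$ to $1$, how far the current strategy is ahead of its own average. Step (2) is a gradient step, shortened when the learner is winning and lengthened when it is losing. It always satisfies $r_t\cdot x_{t+1}\ge r_t\cdot x_t$. Setting $\sigma_t=0$ gives GIGA in the metric $H$.

**Redraws.** The following version needs no information about the game. Number the rounds from $t=2^7$, and use
$$\eta_t=t^{-1/2},\qquad \kappa_t=t^{-1/2}\ln t .$$
Epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$.

To *redraw* in epoch $k$, the learner samples $H$ from a fixed distribution with full support on the positive definite matrices. It replaces $H$ by the identity if some eigenvalue lies outside $[1/k,k]$. It then samples $x$ uniformly from the simplex and sets $z=x$ and $\rho=0$.

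The learner begins with a redraw and follows steps (1)–(3), with three exceptions in each later epoch $k$.

- **Test.** Suppose its last redraw was in epoch $k-l$. Before the first round, it redraws if its gap exceeded $1/l!$ in some round of epoch $k-1$ other than the first. It also redraws if an independent coin with probability $2^{-k}$ lands heads.
- **Nudge.** Otherwise, it picks $a$ uniformly from the support of $x$ and replaces $x$ by $x+e^{-k^2}(1_a-x)$.
- **Follow.** If it nudged and then sees $\|r_t-r_{t-1}\|>t^{-1/4}$ in round $t=2^k$, it redraws in place of that round's update.

This algorithm is uncoupled: it uses only the round number, its own reward vectors, and private randomness.

## 4 Theoretical Analysis

We start with regret.

**Theorem 1** *If the eigenvalues of $H$ lie in $[1/h,h]$, then against any opponent Metric-WoLF satisfies*
$$\mathcal R_T\le \frac h{\eta_T}+\frac98\,h\,m\,r_{\max}^2\sum_{t\le T}\eta_t+2r_{\max}\sum_{t\le T}\kappa_t .$$
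*With redraws, $\mathcal R_T\le O(\sqrt T\log T)$ on every run.*

**Proof.** We follow Zinkevich (2003). Projection is nonexpansive, so for any strategy $u$,
$$(1-\kappa_t\sigma_t)\,r_t\cdot(u-x_t)\le\frac{\|x_t-u\|_H^2-\|x_{t+1}-u\|_H^2}{2\eta_t}+\frac98\eta_t\,r_t^\top H^{-1}r_t .$$
Sum over $t$, using $\|x_t-u\|_H^2\le2h$ and $|r_t\cdot(u-x_t)|\le2r_{\max}$.

With redraws, the rounds of epoch $k$ after the first form an uninterrupted run with $h=k$. The epoch therefore contributes $O(k2^{k/2})$, and summing over epochs gives the claim. □

We now turn to convergence. Fix a regular equilibrium and metrics $H_1,H_2$. Define $G_i:V_i\to V_i$ by
$$\langle G_iu,v\rangle_{H_i}=u\cdot v\qquad(u,v\in V_i).$$
Each $G_i$ is symmetric positive definite, and every such map arises from some metric. The local dynamics are governed by
$$\Omega=-G_1AG_2B .$$

We need some notation for the boundary of the simplex. Let $\pi$ be the $H_1$-orthogonal projection onto $x_*+V_1$, and let $\Pi$ be the ordinary orthogonal projection onto $V_1$. Put
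$$\nu(x)=\|x-\pi x\|_{H_1},\qquad \mu(x)=R_1y_*\cdot(x_*-x).$$
On the simplex, both $\nu$ and $\mu$ are within constant factors of the probability placed outside $I$. Below, $c$ and $C$ are positive constants that depend on the game and the metrics and may change from line to line.

**Lemma 1** *There is a neighborhood $U$ of the equilibrium with the following property. If $(x,y)\in U$, $0<\theta\le1$, and $x^+=P_{H_1}(x+\theta H_1^{-1}R_1y)$, then*
$$\nu(x^+)\le\max\{0,\nu(x)-c\theta\}.$$
*If $\nu(x^+)=0$, then $x^+=\pi x+\theta G_1\Pi R_1(y-y_*)$. The same holds for player two.*

**Proof.** The equilibrium is fixed by the update, so
$$\|x^+-x_*\|_{H_1}\le\|x-x_*\|_{H_1}+C\theta\|y-y_*\|. \tag{1}$$
For small $U$, the point $\pi x^+$ therefore lies in the relative interior of the face with support $I$. Testing the optimality condition for $x^+$ against this point gives
$$
\begin{aligned}
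\nu(x^+)^2-\nu(x)\nu(x^+)&\le\langle x^+-x,\;x^+-\pi x^+\rangle_{H_1}\\
&\le\theta R_1y\cdot(x^+-\pi x^+)\\
&\le\theta\big(-\mu(x^+)+C\|y-y_*\|\,\nu(x^+)\big)\le-c\theta\,\nu(x^+).
\end{aligned}
$$
This proves the first claim. The second is the first-order condition within the face, since $\Pi R_1y_*=0$. □

Once both strategies lie on their faces and in $U$, the deviations $\xi=x-x_*$ and $\upsilon=y-y_*$ thus obey
$$\xi_{t+1}=\xi_t+\theta_tG_1A\upsilon_t,\qquad \upsilon_{t+1}=\upsilon_t+\theta'_tG_2B\xi_t. \tag{2}$$

Call the metrics *tuned* to the equilibrium if $\Omega$ has eigenvalues $\omega_1^2,\dots,\omega_d^2$, with $0<\omega_1<\dots<\omega_d$, and the numbers
$$\omega_j,\quad 2\omega_j\quad(1\le j\le d),\qquad \omega_j+\omega_i,\quad \omega_j-\omega_i\quad(i<j) \tag{3}$$
are all distinct. This is an open condition, and it is vacuous when $d=0$.

Call a schedule *$\varepsilon$-slow* if $\sum\eta_t=\infty$ and, for all $t$,
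$$\kappa_t\le\varepsilon,\qquad\eta_t\le\varepsilon\kappa_t,\qquad\kappa_{t+1}\ge(1-\varepsilon\eta_t)\kappa_t .$$
Suitable constant schedules qualify, as does every late enough tail of the redraw schedule.

We measure the size of the joint state by
$$N=\|x-x_*\|^2+\|z-x_*\|^2+\mu(x)+\mu(z)+\rho+(\text{the same terms for player two}),$$
omitting the $z$ and $\rho$ terms for a GIGA player. Two learners *stabilize* the equilibrium if there are $\varepsilon,\delta,c,C>0$ such that, for every common $\varepsilon$-slow schedule and every initial state with $N_1\le\delta$,
$$N_t\le CN_1\exp\Big(-c\sum_{s<t}\gamma_s\Big). \tag{4}$$
For constant schedules this is exponential convergence.

**Theorem 2** *Suppose the metrics are tuned to a regular equilibrium, one player uses Metric-WoLF, and the other uses Metric-WoLF or GIGA. Then they stabilize the equilibrium. The constants can be chosen uniformly over a neighborhood of the metrics.*

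**Proof.** We first reach the faces and split the dynamics into oscillators. We then show that their total energy stays below a decaying envelope, because it falls whenever it comes near that envelope.

*Reaching the faces.* Consider the initial rounds, until $\sum\eta_t$ first reaches 1. By (1), the distance to the equilibrium grows by at most a constant factor. By Lemma 1, $\nu$ and $\nu'$ do not increase, and for small $\delta$ they reach zero. Each $z_t$ is a convex combination of $z_1$ and earlier strategies, and
$$g_t=\mu(z_t)-\mu(x_t)+R_1(y_t-y_*)\cdot(x_t-z_t). \tag{5}$$
Hence $N_t\le CN_1$ in these rounds. We may therefore assume that both strategies start on their faces, and also that $N_1>0$.

*The oscillators.* Choose $u_j$ with $\Omega u_j=\omega_j^2u_j$, and put $v_j=-G_2Bu_j/\omega_j$. Then $G_1Av_j=\omega_ju_j$. Writing $\xi=\sum p_ju_j$ and $\upsilon=\sum q_jv_j$ turns (2) into
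$$p_j^+=p_j+\theta\omega_jq_j,\qquad q_j^+=q_j-\theta'\omega_jp_j .$$
Define
$$\Phi=\tfrac12\sum_j(p_j^2+q_j^2),\qquad b=\sum_j\omega_jp_jq_j .$$
Then
$$\Phi_{t+1}-\Phi_t=-\gamma_t(\sigma_t-\sigma'_t)b_t+O(\eta_t^2\Phi_t). \tag{6}$$
In particular $|\Phi_{t+1}-\Phi_t|\le C\gamma_t\Phi_t$. We also have
$$\xi\cdot A\upsilon=\sum_{i,j}\omega_j\langle u_i,u_j\rangle_{H_1}p_iq_j,\qquad \upsilon\cdot B\xi=-\sum_{i,j}\omega_j\langle v_i,v_j\rangle_{H_2}q_ip_j. \tag{7}$$

*The envelope.* Let $L\ge1$ be a constant, to be chosen below. Put
$$M_1=\max\{\Phi_1,N_1\},\qquad M_{t+1}=\Big(1-\frac{\gamma_t}{L+1}\Big)M_t .$$
As long as $\Phi_s\le2M_s$ for all $s\le t$, we claim that
$$N_t+|g_t|+|g'_t|\le CM_t, \tag{8}$$
with $C$ independent of $L$.

Indeed, $Z=\|z-x_*\|^2+\mu(z)$ satisfies $Z_{t+1}\le(1-\gamma_t)Z_t+\gamma_t\|\xi_t\|^2$ by convexity. Since $M_{t+1}\ge(1-\gamma_t/2)M_t$, induction gives $Z_t\le CM_t$. Equation (5) then bounds $g_t$, and step (1) bounds $\rho_t$. For small $\delta$, (8) also keeps the strategies in $U$, so (2) continues to hold.

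Divide time into consecutive windows, each with $L\le\sum\eta_t\le L+1$. We show by induction that $\Phi_t\le M_t$ at the start of every window. Consider a window starting at $t_0$, and write $M=M_{t_0}$ and $\kappa=\kappa_{t_0}$. Within it, $\Phi_t$, $M_t$, and $\kappa_t$ change by factors $1+O_L(\varepsilon)$. So for small $\varepsilon$, (8) holds throughout the window. If $\Phi_{t_0}\le M/2$, the induction step is immediate.

*A window near the envelope.* Suppose $M/2\le\Phi_{t_0}\le M$ and player one uses Metric-WoLF. We compare the window with the free motion
$$\dot p_j=\omega_jq_j,\qquad \dot q_j=-\omega_jp_j$$
from the same initial point, with $z$ frozen. Let $\bar g(\tau)$ and $\bar b(\tau)$ be the values of (5) and of $b$ along this motion. Put
$$\bar\rho(\tau)=\max\Big\{\rho_{t_0},\ \max_{[0,\tau]}|\bar g|\Big\}\le CM .$$

Let round $t$ occupy a time interval of length $\eta_t$. By the usual error bound for Euler's method, the strategies stay within $O_L(\varepsilon)\sqrt M$ of the free motion. Over the window, $z$ moves by $O_L(\varepsilon)\sqrt M$ and $\mu(z)$ changes by $O_L(\varepsilon)M$. Consequently $g_t$, $b_t$, and $\rho_{t+1}$ are within $O_L(\varepsilon)M$ of $\bar g$, $\bar b$, and $\bar\rho$.

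By (5), $\bar g$ is the sum of $\xi\cdot A\upsilon$, a linear function of $\upsilon$, and a constant. It is thus a trigonometric polynomial whose frequencies are zero or appear in (3). These frequencies are distinct, so by (7) its component at frequency $2\omega_j$ is exactly $\|u_j\|_{H_1}^2\omega_jp_jq_j$. The function $\bar b$ contains only the frequencies $2\omega_j$. Hence $\bar g\bar b$ has mean value
$$\alpha=\frac18\sum_j\|u_j\|_{H_1}^2\,\omega_j^2\,(p_j^2+q_j^2)^2\ge cM^2 .$$

The quantity $\|\bar g\|=\max_{[0,1]}|\bar g|$ is a norm on this finite-dimensional space of trigonometric polynomials. Equivalence of norms gives two facts. First, $\bar\rho(\tau)\ge\|\bar g\|\ge cM$ for $\tau\ge1$. Second, the integral of $\bar g\bar b-\alpha$ over any interval is at most $C\|\bar g\|M$ in absolute value. Since $1/\bar\rho$ is nonincreasing, the second mean value theorem gives
$$\int_1^L\frac{\bar g\,\bar b}{\bar\rho}\,d\tau\ge\big(c(L-1)-C\big)M .$$

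On $[0,1]$ we use only $|\sigma_t|\le1$. On the rest of the window, the lower bound on $\bar\rho$ shows that $\sigma_t$ is within $O_L(\varepsilon)$ of $\bar g/\bar\rho$. Summing over the window,
$$\sum\gamma_t\sigma_tb_t\ge\big(c(L-1)-C-O_L(\varepsilon)\big)\kappa M,$$
where $c$ and $C$ do not depend on $L$. If player two uses Metric-WoLF, the second identity in (7) gives the same bound for $-\sum\gamma_t\sigma'_tb_t$. A GIGA player contributes zero. The last terms of (6) sum to $O_L(\varepsilon)\kappa M$.

Choose $L$ with $c(L-1)-C\ge2$, and then choose $\varepsilon$ small. At the end of the window, $\Phi\le(1-\kappa)M$, while the envelope is at least $(1-\kappa)M$. This completes the induction, and (8) gives (4).

The constants depend only on the game, bounds on the metrics and eigenbases, and the separation of the numbers (3) from each other and from zero. They are therefore locally uniform in the metrics. □

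At index $-1$, no choice of metrics helps.

**Lemma 2** *At a regular equilibrium of index $-1$, for any metrics, there are nonzero linear functionals $p$ on $V_1$ and $q$ on $V_2$ such that, under (2) with $\eta_t$ small,*
$$p_{t+1}q_{t+1}-p_tq_t\ge c\,\eta_t|p_tq_t|,$$
*where $p_t=p(\xi_t)$ and $q_t=q(\upsilon_t)$.*

**Proof.** Since $\det\Omega<0$, it has a real eigenvalue $-\omega^2$ with $\omega>0$. Let $p$ be a left eigenvector and put $q(\upsilon)=p(G_1A\upsilon)/\omega$. Then $p^+=p+\theta\omega q$ and $q^+=q+\theta'\omega p$. Both step sizes lie in $[\eta/2,3\eta/2]$, so
$$p^+q^+-pq=\omega(\theta q^2+\theta'p^2)+\theta\theta'\omega^2pq\ge\Big(\omega\eta-\frac94\omega^2\eta^2\Big)|pq| .\qquad\square$$

We can now say which equilibria are learnable.

**Theorem 3** *For a regular equilibrium of a two-player game that is not a partnership, the following are equivalent.*

*(a) It has index $+1$.*

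*(b) It is asymptotically stable for some myopic adjustment dynamic.*

*(c) Two Metric-WoLF learners stabilize it for some pair of metrics.*

*When these hold, the tuned pairs of metrics form a nonempty open set. In almost every game the equivalence applies to all equilibria.*

**Proof.** We construct tuned metrics and use them to derive (c) and (b). We then prove the two converses.

*(a) implies (c).* The case $d=0$ follows directly from Theorem 2, so let $d\ge1$. We use the following theorem of Sourour (1986). If $W$ is a real invertible matrix that is not scalar, and real numbers $\alpha_j,\beta_j$ satisfy $\prod_j\alpha_j\beta_j=\det W$, then $W=XY$ for real matrices $X$ and $Y$ with eigenvalues $\alpha_j$ and $\beta_j$ respectively.

Take $W=-(A^\top)^{-1}B$. Its determinant is positive by (a). If $W$ is not scalar, factor it as $XY$, where $Y$ has eigenvalues $16,16^2,\dots,16^d$ and $X$ has distinct positive eigenvalues. If $W$ is scalar, it is a positive scalar, by (a) when $d=1$ and by the exclusion of partnerships when $d\ge2$. Such a factorization then exists with diagonal $X$ and $Y$.

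Write $X=E\Lambda E^{-1}$, with $\Lambda$ positive and diagonal. Define positive definite $G_1$ and $G_2$ by
$$G_1=EE^\top,\qquad AG_2A^\top=(E^\top)^{-1}\Lambda^{-1}E^{-1}.$$
Then
$$\Omega=G_1(AG_2A^\top)W=X^{-1}W=Y .$$
So $\omega_j=4^j$. The numbers (3) are distinct, because base-4 expansions with digits in $\{-1,0,1,2\}$ are unique. The metrics are tuned, and Theorem 2 gives (c).

*(a) implies (b).* Take tuned metrics. Compute $\Phi$ and $b$ from $\xi=\pi x-x_*$ and $\upsilon=\pi'y-y_*$, and put $\ell=1-\frac12\tanh b$. Consider
$$\dot x=\ell\,\big(P_{H_1}(x+H_1^{-1}R_1y)-x\big),\qquad \dot y=P_{H_2}(y+H_2^{-1}R_2^\top x)-y .$$
This field is Lipschitz and preserves the simplices. By the optimality condition for projection, a player rests when it is best responding and moves in a strictly improving direction otherwise.

Near the equilibrium, Lemma 1 with $\theta=1$ places both projections on the faces. Hence $\dot\nu=-\ell\nu$, $\dot\nu'=-\nu'$, and
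$$\dot\Phi=-\tfrac12b\tanh b+O\big(\sqrt\Phi\,(\nu+\nu')\big).$$
For large $K$, the function $\sqrt\Phi+K(\nu+\nu')$ is therefore nonincreasing, which gives stability.

It is constant along a trajectory only if $\nu=\nu'=0$ and $b\equiv0$. Then $\ell=1$ and the oscillators move freely. In that case $b$ is a sum of sinusoids with distinct frequencies $2\omega_j$, so it vanishes only if $\Phi=0$. LaSalle's invariance principle gives (b).

*(c) implies (a).* Suppose the index is $-1$. Take a small constant schedule and start on the faces, arbitrarily near the equilibrium, with $pq>0$. If (4) held, the run would stay in $U$ and converge. But $pq$ cannot decrease, by Lemma 2.

*(b) implies (a).* This is the known direction, and we recall the argument. Let $\varphi_\tau$ be the flow of a stabilizing field $F$. Take a small compact convex neighborhood of the equilibrium, within the strategy space, that lies in the basin of attraction. No $\varphi_\tau$ with $\tau>0$ has another fixed point there. For large $\tau$ the neighborhood is mapped into itself. So the fixed point index of $\varphi_\tau$ is 1 for every $\tau>0$.

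Let $\Psi$ be one unit step of standard projected gradient ascent by both players. Convex combinations of $F$ and $\Psi-\mathrm{id}$ do not vanish on the boundary of the neighborhood. Indeed, $F$ has no zero there, and any positive weight on $\Psi-\mathrm{id}$ makes some player strictly improve. For small $\tau$, the flows of these combinations, followed by a straight-line homotopy, deform $\varphi_\tau$ into $\mathrm{id}+\tau(\Psi-\mathrm{id})$ without boundary fixed points. Increasing $\tau$ to 1 deforms this map into $\Psi$.

By Lemma 1, $\Psi$ maps the neighborhood into the faces, where it is $(\xi,\upsilon)\mapsto(\xi+A\upsilon,\upsilon+B\xi)$. Its fixed point index is therefore the sign of $\det(-AB)$, which must be $+1$. □

Bowling's convergence theorem concerns a WoLF learner facing GIGA. In that setting the opponent's metric is not ours to choose, and one more condition appears.

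**Theorem 4** *Let player two use GIGA in a fixed metric, such as the identity. At a regular equilibrium with $d\ge1$, put $S=-AG_2B$. Assume that $S+S^\top$ is nonsingular and $S-S^\top$ has rank at least $d-1$, as is the case in almost every game. Then Metric-WoLF stabilizes the equilibrium against this opponent for some metric $H_1$ if and only if the index is $+1$ and $S+S^\top$ is not negative definite.*

**Proof.** *Necessity.* Lemma 2 excludes index $-1$ as before. Suppose $S+S^\top$ is negative definite, and put $w=A\upsilon$. Under (2), the quantity $\xi\cdot w$ changes by
$$\theta\,w\cdot G_1w-\eta\,\xi\cdot S\xi-\theta\eta\,G_1w\cdot S\xi .$$
This is nonnegative for small $\eta$. A run that starts with $\xi\cdot w>0$ therefore cannot satisfy (4) under a small constant schedule.

*Sufficiency.* We have $\det S>0$. We construct a basis $e_1,\dots,e_d$ with
$$e_i^\top Se_i>0,\qquad e_i^\top Se_j=0\quad(i<j).$$
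The proof is by induction on $d$, the case $d=1$ being clear.

Call $e$ *positive* if $e^\top Se>0$, and let $V_e=\{v:e^\top Sv=0\}$. For positive $e$, the form $S$ is block triangular with respect to $e$ and $V_e$. Its restriction to $V_e$ therefore has positive determinant.

We claim that $V_e$ contains a positive vector for some positive $e$. This is automatic if $d=2$, or if $Q=S+S^\top$ has two positive eigenvalues. Otherwise $d\ge3$ and the positive vectors form two opposite round cones. Let $\mathcal C$ be one of them.

If the claim failed, then $e^\top Sv>0$ for all $e,v\in\mathcal C$, by connectedness. For a nonzero boundary vector $e$, the functional $v\mapsto e^\top Sv$ would then support $\mathcal C$ at $e$. This forces $S^\top e$ to be a multiple of $Qe$, so every such $e$ is an eigenvector of $Q^{-1}S^\top$. These vectors form a connected spanning set, so $Q^{-1}S^\top$ is scalar. Then $S$ is symmetric, contrary to the rank assumption. This proves the claim.

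The vectors $e$ that satisfy the claim form an open set, and so do the hyperplanes $V_e$. On a generic hyperplane, $Q$ remains nonsingular and $S-S^\top$ has rank at least $d-2$. Choose $e_1$ accordingly and apply the induction hypothesis to $V_{e_1}$.

Let $E$ have columns $e_j$, and put $G_1=EDE^\top$ with $D$ positive and diagonal. Then $\Omega=G_1S$ is similar to the triangular matrix $DE^\top SE$. Choose $D$ to make its diagonal $16,\dots,16^d$, and apply Theorem 2. □

The convergence results so far are local and use metrics that depend on the game. Redraws remove both restrictions.

**Theorem 5** *In almost every two-player game, if both players use Metric-WoLF with redraws, the following hold.*

*(i) With probability one, the strategies converge to a Nash equilibrium, and their distance from it is $o(t^{-\alpha})$ for every $\alpha>0$.*

*(ii) With probability one, the limit has index $+1$.*

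*(iii) Every equilibrium of index $+1$ is the limit with positive probability.*

**Proof.** We show that every late redraw has a fixed chance of being the last. We then show that the nudges rule out index $-1$.

Assume that all equilibria are regular, none is a partnership, and each player's reward vector is a nonconstant function of the other's strategy. This holds in almost every game. Fix any equilibrium of index $+1$. By Theorems 2 and 3, there is a nonempty open set $O$ of metric pairs on which (4) holds with common constants. We take the closure of $O$ to be a compact set of positive definite pairs.

*A redraw can be the last.* Suppose some player's Test calls for a redraw in a late epoch $k$. Fix a small $\delta_1>0$. We claim that, with conditional probability at least a constant $p_0>0$, the metrics lie in $O$ and $N\le\delta_1$ in round $2^k+1$.

This is clear if both players redraw, since the intervening gradient step has size $O(\eta_t)$ and leaves $\rho=0$. Suppose only player one does. Its new strategy is uniform, and $x\mapsto R_2^\top x$ is nonconstant. So player two's reward vector jumps by more than $t^{-1/4}$, except with probability $O(t^{-1/4})$. Player two then follows with an independent draw. The case in which only player two redraws is symmetric, and the claim holds for large $k$.

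Assume this event occurs. Assume also that all later coins land tails, which has probability at least $1/2$. Let $N^{(i)}$ be the size of the state at the start of epoch $k+i$, taking $N^{(0)}$ in round $2^k+1$. The sum of $\gamma_t$ over epoch $k+i$ is at least $c(k+i)$. Until another redraw occurs, (4) and the size of the nudges give
$$N^{(i+1)}\le Ce^{-c(k+i)}N^{(i)}+Ce^{-(k+i+1)^2}.$$
For large $k$, induction yields
$$N^{(i)}\le\frac{\delta_1}{((i+1)!)^2}.$$

The tested gaps in epoch $k+i$ are at most $C\sqrt{N^{(i)}}$. For small $\delta_1$ this is below $1/(i+1)!$, so every Test is passed.

In a late epoch, Follow is never triggered unless the opponent has just redrawn. Indeed, a gradient step and a nudge change a reward vector by only $O(t^{-1/2}\log t)$. Thus there is no further redraw, and the strategies converge to the chosen equilibrium.

A coin lands heads in any given late epoch with positive probability, so (iii) follows. Moreover, each late epoch with a redraw is the last such epoch with conditional probability at least $p_0/2$. Hence there are almost surely only finitely many redraws.

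*Convergence.* After the last redraw, all Tests are passed and consecutive strategies differ by $o(1)$. So the gaps tend to zero, and the limit points form a connected set of equilibria. As there are finitely many equilibria, the strategies converge.

Near a regular equilibrium, the distance to it is at most a constant times the sum of the gaps. To see this, note that the gaps bound both the probability of unused actions and the reward differences among used actions, and that $A$ and $B$ are invertible.

If the last redraw is in epoch $k_0$, the distance in epoch $k$ is therefore $O(1/(k-k_0)!)$. For the untested first round this follows from (1) and the size of the nudge. Since $t<2^{k+1}$, we obtain (i).

*Excluding index $-1$.* Suppose the limit has index $-1$. Nudges do not enlarge supports. So by Lemma 1, from some epoch $K$ onward there are no redraws, and the strategies stay in $U$ with supports exactly $I$ and $J$. It suffices to show that this event has probability zero for each such equilibrium and each $K$, conditional on the metrics in force at that time.

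Take $p$ and $q$ from Lemma 2. The sum of $\eta_t$ over epoch $k$ is at least $2^{(k-1)/2}$. Negative values of $pq$ shrink at the rate given by the lemma. So just before the nudge in a late epoch $k$,
$$pq\ge-\beta_k^2,\qquad \beta_k=C\exp(-c2^{k/2}).$$
After changing the signs of both functionals if necessary, we have $p,q\ge-\beta_k$.

The numbers $p(1_a-x_*)$, for $a\in I$, have mean zero under $x_*$ and are not all zero. So one of them is positive, and the same holds for $q$. With conditional probability at least $1/(mn)$, both nudges select such actions. For large $k$ this makes
$$pq\ge ce^{-2k^2}.$$
By Lemma 2, the product then grows by a factor of at least $\exp(c2^{k/2})$ during the epoch. That is impossible while the strategies remain in $U$.

The event thus survives each late epoch with conditional probability at most $1-1/(mn)$. It has probability zero, which proves (ii). □

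## 5 Example Games

We now check that the ingredients and exceptions above are needed. The first observation is that learning rates alone cannot replace the metrics.

**Proposition 1** *Fix metrics and a regular equilibrium, and consider the small-step limit of (2),*
$$\dot\xi=\ell_1G_1A\upsilon,\qquad \dot\upsilon=\ell_2G_2B\xi .$$
*If $\Omega$ does not have $d$ distinct positive eigenvalues, there is a nonempty open cone of initial points from which no nonnegative, locally integrable rates $\ell_1,\ell_2$ lead to convergence.*

**Proof.** If $\Omega$ has a negative eigenvalue, define $p$ and $q$ as in Lemma 2. Then $pq$ is nondecreasing, and the cone $pq>0$ works.

Otherwise $\Omega$ has a nonreal or repeated eigenvalue. Then there is a linear surjection $\Gamma:V_1\to\mathbb R^2$ with $\Gamma\Omega=Y\Gamma$, where $Y$ does not have two distinct real eigenvalues. For $p=\Gamma\xi$ and $q=\Gamma G_1A\upsilon$,
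$$\frac d{d\tau}\det(p,q)=-\ell_2\det(p,Yp).$$
The quadratic form $\det(p,Yp)$ has discriminant $(\operatorname{tr}Y)^2-4\det Y\le0$, so it does not change sign. Hence one of $\pm\det(p,q)$ is nondecreasing, and the cone on which it is positive works. □

Apart from coincidences among the numbers (3), Theorem 2 therefore covers every case that any learning-rate rule could stabilize in the small-step limit.

**Zero-Sum Games.** In matching pennies $d=1$, and all metrics are tuned. In rock–paper–scissors with the standard metrics, $\Omega$ is three times the identity, so Proposition 1 applies. This is consistent with the convergence Bowling observed, because GIGA-WoLF changes the direction of its step as well as its length when there are more than two actions.

**Shapley's Game.** After relabeling actions, $R_1$ is the $3\times3$ identity and $R_2$ is a cyclic shift. The unique equilibrium is uniform. Against standard GIGA, $S$ is a rotation of the plane by $60^\circ$. With the standard metric its eigenvalues are nonreal, and Proposition 1 again applies.

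Now let player one use $G_1=\operatorname{diag}(1,15)$ in any orthonormal basis of $V_1$. Then $\Omega$ has trace 8 and determinant 15, so its eigenvalues are 3 and 5. The six numbers (3) are distinct. By Theorem 2, this single learner stabilizes the equilibrium of Shapley's game against unmodified GIGA.

**Partnerships.** Let $R_1=R_2$ be the $3\times3$ identity. The uniform equilibrium is regular and has index $+1$. The common reward is nondecreasing under every myopic adjustment dynamic, and it exceeds its equilibrium value at points arbitrarily close by. So the equilibrium is not learnable, and the exception in Theorem 3 cannot be dropped.

## 6 Conclusion

We combined a WoLF learning rate with a choice of metric. In almost every two-player game, this no-regret learner can stabilize every equilibrium that any myopic adjustment dynamic can, and these are precisely the equilibria of index $+1$. With random redraws, one uncoupled algorithm converges almost surely and has exactly these equilibria as its possible limits.

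The results have limits. They concern two players who observe exact reward vectors. Redraws and nudges need not be better replies, and we give no efficient bound on the time before the last redraw. It remains open whether a good metric can be learned from the history of play, and what replaces Theorem 3 when there are more players.
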